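\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\inP}{\operatorname{int}P}
\newcommand{\WE}{l\text{-}\mathit{WEff}}
\newcommand{\SWE}{l\text{-}\mathit{SWEff}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{A Weierstrass-Type Theorem in Set Optimization\\ That Characterizes Asplund Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The existence theorems of Fakhar, Hajisharifi and Soltani for regular-global-inf set-valued maps assume that a Gerstewitz function attains its infimum on every value. We determine when this assumption can be replaced by boundedness and weak cone-compactness of the values. Consider coercive problems with nonzero scalar optimal value. The regular-global-inf condition in one direction yields weakly efficient solutions, for all solid ordering cones, exactly when the Banach image space is finite dimensional. The same condition in all directions does so exactly when the space is Asplund. Lower semicontinuity of the scalarizations in all directions does so in every Banach space. In Asplund spaces a nonmeagre set of directions is enough, whereas a dense set of full measure need not be, even in $\ell^2$.
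\end{abstract}

\section{Introduction}
In set optimization the values of a set-valued objective $F$ are compared as sets, by means of an ordering cone $P$; see \cite{KTZ}. A common route to existence results is to minimize a scalarization of Gerstewitz type \cite{HR}, or a whole family of scalarizations \cite{CHRS}. Fakhar, Hajisharifi and Soltani \cite{FHS} took this route for discontinuous maps. They fix a direction $q\in\inP$ and replace lower semicontinuity by the much weaker $q$-regular-global-inf ($q$-srgi) condition.

Both of their main results \cite[Proposition 5.2, Theorem 5.2]{FHS} require assumption $(A)$: the Gerstewitz function attains its infimum on every value of $F$. This holds when the values are cone-compact in the norm topology. The attainment results of \cite{HR}, and the recent ones of Han \cite{Han}, rest on the same kind of compactness. In infinite dimensions one would like to use weak compactness instead. The difficulty is that the Gerstewitz function in question is concave, and in general not weakly lower semicontinuous.

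Our purpose is to find out exactly when this replacement is possible. Let $Y$ be the Banach image space. Consider coercive maps with bounded, weakly $P$-compact values and nonzero scalar optimal value. We prove (Theorem \ref{main}) that a weakly efficient solution is guaranteed, for all solid ordering cones in $Y$,
\begin{itemize}
\item by the $q$-srgi condition for one $q$, if and only if $\dim Y<\infty$;
\item by the $q$-srgi condition for all $q$, if and only if $Y$ is an Asplund space;
\item by lower semicontinuity of the scalarizations for all $q$, whatever $Y$ is.
\end{itemize}
Thus the Asplund property is exactly what is needed to pass from lower semicontinuity to the continuity notion of \cite{FHS}. All counterexamples are defined on $[0,1]$ and have closed convex values and bounded range.

The positive results adapt ideas from the theory of farthest points, namely Lau's category argument \cite{Lau} and the use of Fr\'echet differentiability as in \cite{DZ}. Convex sets without farthest points \cite{MR} are the closest precedent for our simplest counterexample, Proposition \ref{schur}. Those results concern attainment on a single set. Here the minimizing value $F(x)$ changes with the direction, and a counterexample has to work in all directions at once. We obtain it from Stegall's factorization theorem \cite{St}. To our knowledge, the characterizations above are new.

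Section 2 fixes the notation and Section 3 contains the existence theorems. In Section 4 we develop a method for building problems without solutions. In Section 5 we apply it and obtain the main results.

\section{Preliminaries and notation}
We write $\N=\{1,2,\dots\}$. Throughout, $X$ is a nonempty Hausdorff space, $Y\ne\{0\}$ is a real Banach space, and $F:X\rightrightarrows Y$ has nonempty values. An \emph{ordering cone} is a closed convex cone $P\neq Y$ with $\inP\neq\emptyset$. Its dual cone is $P^*$. For $q\in\inP$, the set $B_q=\{\phi\in P^*:\phi(q)=1\}$ is nonempty and weak$^*$ compact. The cone is \emph{normal} if $\max_{\phi\in B_q}|\phi(\cdot)|$ is an equivalent norm. It \emph{has a bounded base} if some $\phi\in Y^*$ satisfies $\|y\|\le\phi(y)$ on $P$; such cones are normal.

The scalarizations of \cite{FHS}, with the direction displayed, are
\[
\psi^q(y)=\max\{t: y\in tq+P\}=\min_{\phi\in B_q}\phi(y),\qquad
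\Psi^q_F(x)=\inf_{y\in F(x)}\psi^q(y).
\]
The function $\psi^q$ is Lipschitz. The scalar optimal value is
\begin{equation}\label{M}
M_F^q=\inf_X\Psi_F^q=\inf\Big\{\frac{\phi(y)}{\phi(q)}:\ \phi\in P^*\setminus\{0\},\ y\in F(X)\Big\}.
\end{equation}
For $q,q'\in\inP$, the ratios $\phi(q')/\phi(q)$ lie between two positive constants. Hence neither the finiteness nor the sign of $M_F^q$ depends on $q$, and we may write $M_F\neq0$ or $M_F>0$.

For nonempty sets, $A<^lB$ means $B\subseteq A+\inP$. A point $\bar x$ is a \emph{weakly $l$-efficient solution}, $\bar x\in\WE(F)$, if $F(x)<^lF(\bar x)$ always implies $F(\bar x)<^lF(x)$. It is a \emph{strict} one, $\bar x\in\SWE(F)$, if no $x\ne\bar x$ satisfies $F(x)<^lF(\bar x)$. The colevel sets $C^q(\lambda)=\{x:F(x)\not\subseteq\lambda q+\inP\}$ satisfy
\begin{equation}\label{colev}
\{\Psi^q_F<\lambda\}\subseteq C^q(\lambda)\subseteq\{\Psi_F^q\le\lambda\}.
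\end{equation}

\begin{definition}[\cite{FHS}]
Let $q\in\inP$.
\begin{itemize}
\item[(i)] $F$ is \emph{$q$-srgi} if each $x$ with $\Psi^q_F(x)>M^q_F$ has a neighborhood $U$ with $\inf_U\Psi_F^q>M_F^q$. (This is the equivalent form given in \cite[Proposition 4.2]{FHS}.)
\item[(ii)] $F$ satisfies the coercivity condition \emph{$q$-sgicc} if $C^q(\lambda)$ is relatively compact for some $\lambda>M_F^q$.
\item[(iii)] $F$ satisfies \emph{assumption $(A)$} in the direction $q$ if $\psi^q$ has a minimum on every $F(x)$.
\end{itemize}
\end{definition}

We use the cone-compactness of \cite{Luc} in the weak topology.

\begin{definition}
A set $A\subseteq Y$ is \emph{weakly $P$-compact} if every cover of $A$ by sets $U_\alpha+P$, with $U_\alpha$ weakly open, has a finite subcover. The map $F$ is \emph{admissible} if all its values are bounded and weakly $P$-compact.
\end{definition}

Maps with weakly compact values are admissible. In a reflexive space, this includes all maps with closed bounded convex values.

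\begin{lemma}\label{basic}
Let $F$ be admissible.
\begin{itemize}
\item[(i)] Every $\phi\in P^*$ attains its infimum on every $F(x)$.
\item[(ii)] If $F(x')<^lF(x)$ and $\phi\in P^*\setminus\{0\}$, then $\min_{F(x')}\phi<\min_{F(x)}\phi$. Consequently,
\[
\WE(F)=\SWE(F)=\{\bar x:\text{no }x\in X\text{ satisfies }F(x)<^lF(\bar x)\}.
\]
\item[(iii)] If $F$ is $q$-srgi and satisfies $q$-sgicc, then $\arg\min\Psi_F^q\neq\emptyset$ and $M_F^q$ is finite.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Otherwise the sets $U_y=\{\phi>\phi(y)\}=U_y+P$, $y\in F(x)$, cover $F(x)$ and admit no finite subcover.

(ii) Write a minimizer of $\phi$ on $F(x)$ as $y'+p$, with $y'\in F(x')$ and $p\in\inP$, and use $\phi(p)>0$. Thus $<^l$ is asymmetric on the values of $F$, which gives the second assertion.

(iii) The closures of the sets $C^q(\lambda)$, $\lambda>M_F^q$, are nested and nonempty, and one of them is compact. Let $\bar x$ be a common point. By \eqref{colev}, $\inf_U\Psi_F^q=M_F^q$ for every neighborhood $U$ of $\bar x$. Hence $M_F^q=\Psi_F^q(\bar x)$, which is finite because $F(\bar x)$ is bounded.
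\end{proof}

The space $Y$ is \emph{Asplund} if every continuous convex function on an open convex subset of $Y$ is Fr\'echet differentiable on a dense $G_\delta$ subset of its domain. Reflexive spaces and spaces with separable dual are Asplund \cite{Ph}. The space has the \emph{Schur property} if weakly null sequences are norm null.

Let $\Delta=\{0,1\}^\N$ carry the fair coin-tossing measure. Let $\mathcal D$ be the tree of finite binary words, including the empty word, and let $[r]\subseteq\Delta$ be the cylinder of $r\in\mathcal D$. We need the following form of Stegall's theorem \cite{St}; see also \cite[Section 2.6]{BC} and \cite{Br}.

\begin{theorem}[Stegall]\label{stegall}
If $Y$ is not Asplund, there are a bounded linear operator $R:Y\to L^\infty(\Delta)$ and a bounded family $(x_r)_{r\in\mathcal D}$ in $Y$ such that $Rx_r=\mathbf 1_{[r]}$ for all $r$.
\end{theorem}

We also use two classical results \cite{Di}. By the Josefson--Nissenzweig theorem, the dual of an infinite dimensional Banach space contains a weak$^*$ null sequence of unit vectors. By Rosenthal's theorem, every bounded sequence in a Banach space containing no copy of $\ell^1$ has a weakly Cauchy subsequence.

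\section{Existence Results without Assumption $(A)$}
Under $(A)$, every minimizer of $\Psi^q_F$ is a solution \cite[Proposition 3.2]{FHS}. The next proposition reaches the same conclusion from smoothness of the optimal value with respect to the direction.

\begin{proposition}\label{smooth}
Let $F$ be admissible, with $M_F$ finite and nonzero. Then $p(q)=1/M_F^q$ is convex and continuous on $\inP$. If $p$ is Fr\'echet differentiable at $q$, then
\[
\arg\min\Psi_F^q\subseteq\SWE(F).
\]
\end{proposition}
\begin{proof}
Let $D$ be the set of functionals $\phi/\phi(y)$, where $\phi\in P^*$, $y\in F(X)$, and $\phi(y)$ is nonzero with the sign of $M_F$. Only such pairs matter in \eqref{M}. Since $r\mapsto1/r$ decreases on each open half-line,
\[
p(q)=\sup_{\xi\in D}\xi(q)\qquad(q\in\inP).
\]
So $p$ is finite, convex and lower semicontinuous on an open convex subset of a Banach space. It is therefore continuous.

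Let $p$ be Fr\'echet differentiable at $q$ and let $\bar x$ minimize $\Psi_F^q$. Choose $y_n\in F(\bar x)$ and $\phi_n\in B_q$ with $\phi_n(y_n)\to M_F^q$. For large $n$ we have $\xi_n=\phi_n/\phi_n(y_n)\in D$, and $\xi_n(q)\to p(q)$. We now use \v Smulian's argument. Given $\varepsilon>0$, there is $\delta>0$ such that, for $\|h\|\le\delta$,
\[
\xi_n(h)\le p(q+h)-\xi_n(q)\le p'(q)(h)+\varepsilon\delta+p(q)-\xi_n(q).
\]
Hence $\limsup_n\|\xi_n-p'(q)\|\le\varepsilon$. It follows that $\phi_n$ converges in norm to $\phi=M_F^q\,p'(q)\in B_q$.

As $F(\bar x)$ is bounded, $\phi(y_n)\to M_F^q$. On the other hand, $\phi\ge\psi^q\ge M_F^q$ on $F(X)$. Thus $\bar x$ minimizes $x\mapsto\min_{F(x)}\phi$, and Lemma \ref{basic}(ii) applies.
\end{proof}

\begin{theorem}\label{asplund}
Let $Y$ be Asplund and let $F$ be admissible with $M_F\ne0$. Suppose that $F$ is $q$-srgi and satisfies $q$-sgicc for all $q$ in a nonmeagre subset of $\inP$. Then $\SWE(F)\neq\emptyset$.
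\end{theorem}
\begin{proof}
By Lemma \ref{basic}(iii), $M_F$ is finite. The nonmeagre set contains a point $q$ at which $p$ is Fr\'echet differentiable. Apply Lemma \ref{basic}(iii) and Proposition \ref{smooth} to this $q$.
\end{proof}

For lower semicontinuous scalarizations, no condition on $Y$ is needed. The proof uses the following version of Lau's argument \cite{Lau}.

\begin{lemma}\label{lau}
Let $A\subseteq Y$ be nonempty and bounded, let $e\in\inP$, and put $g(a)=\inf_{y\in A}\psi^e(y-a)$. For a dense set of points $a\in Y$, there is $\phi\in B_e$ with $\inf_{y\in A}\phi(y-a)=g(a)$.
\end{lemma}
\begin{proof}
The function $g$ is Lipschitz. Let
\[
S(a)=\{\phi\in B_e:\ g(b)\le g(a)-\phi(b-a)\text{ for all }b\in Y\}.
\]
If $\phi_n\in B_e$, $y_n\in A$ and $\phi_n(y_n-a)\to g(a)$, then every weak$^*$ cluster point of $(\phi_n)$ lies in $S(a)$. So $S(a)\neq\emptyset$. Let $N_k$ be the set of $a$ for which some $\phi\in S(a)$ satisfies $\phi(y-a)\ge g(a)+1/k$ for all $y\in A$. It is closed, by weak$^*$ compactness of $B_e$. Every $a\notin\bigcup_kN_k$ has the required property. By Baire's theorem, it suffices to show that $N_k$ has empty interior.

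Suppose $a\in\operatorname{int}N_k$. There is $\lambda>0$ such that $a'=a-\lambda(y-a)\in N_k$ for every $y\in A$. Fix $y\in A$, and let $\phi$ witness that $a'\in N_k$. Since $y-a'=(1+\lambda)(y-a)$,
\[
g(a)\le g(a')-\frac{\lambda}{1+\lambda}\phi(y-a')
\le\frac{g(a')}{1+\lambda}-\frac{\lambda}{(1+\lambda)k}
\le\psi^e(y-a)-\frac{\lambda}{(1+\lambda)k}.
\]
Taking the infimum over $y\in A$ gives a contradiction.
\end{proof}

\begin{theorem}\label{lsc}
Let $F$ be admissible with $M_F\neq0$. Suppose that $\Psi_F^q$ is lower semicontinuous for every $q\in\inP$, and that $F$ satisfies $e$-sgicc for some $e\in\inP$. Then $\SWE(F)\ne\emptyset$.
\end{theorem}
\begin{proof}
The map $F$ is $e$-srgi, so $X_0=\arg\min\Psi_F^e$ is nonempty. It is closed, and hence compact by \eqref{colev}. For $x\in X_0$, the set
\[
L(x)=\{x'\in X:\Psi_F^q(x')\le\Psi_F^q(x)\text{ for all }q\in\inP\}
\]
is a nonempty closed subset of $X_0$. By compactness and Zorn's lemma, there is $\bar x\in X_0$ such that $\Psi_F^q(x)=\Psi_F^q(\bar x)$ for all $x\in L(\bar x)$ and all $q$.

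Apply Lemma \ref{lau} to $A=F(\bar x)$, and put $m=g(0)=M_F^e\ne0$. Choose $a$ and $\phi$ as in that lemma, with $a$ so small that $q=(a+g(a)e)/m$ lies in $\inP$. Then $A\subseteq mq+P$ and $\inf_A\phi=\phi(mq)$.

Suppose $F(x)<^lA$. Then $x\in L(\bar x)$, so $\Psi_F^q(x)=\Psi_F^q(\bar x)\ge m$. Thus $F(x)\subseteq mq+P$ and $A\subseteq mq+\inP$. Hence $\phi$ does not attain its infimum on $A$, contrary to Lemma \ref{basic}(i).
\end{proof}

\section{A Construction of Set-Valued Maps without Solutions}
\begin{definition}
An \emph{obstruction} for $(Y,P)$ is an admissible map $F:[0,1]\rightrightarrows Y$ with closed convex values and bounded range, such that $\WE(F)=\SWE(F)=\emptyset$.
\end{definition}

\begin{remark}
An obstruction satisfies $q$-sgicc for every $q$, and its range is $P$-bounded. If it is $q$-srgi, it satisfies every hypothesis of \cite[Proposition 5.2]{FHS} except $(A)$. The same is true for \cite[Theorem 5.2]{FHS}, whose asymptotic conditions are vacuous on $[0,1]\subseteq\R$.
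\end{remark}

We first construct strictly descending families of convex sets.

\begin{lemma}\label{descent}
Let $a\in\inP$, and let $(u_n)_{n\ge0}$ be a bounded sequence such that
\begin{equation}\label{D}
\liminf_{n\to\infty}\phi(u_n)\ge\phi(u_0+a)\qquad\text{for all }\phi\in P^*.
\end{equation}
For $0<s\le1$, put $A_s=\overline{\operatorname{co}}\{u_n+s2^{-n}a:n\ge0\}$. Then $A_s$ is weakly $P$-compact, and $A_{s'}<^lA_s$ whenever $s'<s$. If $(u_n)$ converges weakly, then $A_s$ is weakly compact.
\end{lemma}
\begin{proof}
Put $y_n=u_n+s2^{-n}a$, and let $z$ belong to the weak$^*$ closure of $A_s$ in $Y^{**}$. We claim that there are $\lambda_n\ge0$ with $\sum_{n\ge0}\lambda_n=1$ such that the point $y=\sum_n\lambda_ny_n\in A_s$ satisfies
\begin{equation}\label{dom}
\phi(y)\le z(\phi)\qquad(\phi\in P^*).
\end{equation}
Indeed, $z$ is the weak$^*$ limit of a net of finite convex combinations $y_0+\sum_{n\ge1}\lambda_n^\beta(y_n-y_0)$. Pass to a subnet such that $\lambda_n^\beta\to\lambda_n$ for each $n\ge1$, and put $\lambda_0=1-\sum_{n\ge1}\lambda_n$. Let $\phi\in P^*$ and $\varepsilon>0$. By \eqref{D}, $\phi(y_n-y_0)\ge-\varepsilon$ for large $n$. So for all large $N$,
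\[
z(\phi)\ge\phi(y_0)+\sum_{n=1}^N\lambda_n\phi(y_n-y_0)-\varepsilon .
\]
This proves the claim.

If $z\in A_s$, then \eqref{dom} says that $z\in y+P$. Also, $y$ is the sum of $\sum_n\lambda_n(u_n+s'2^{-n}a)\in A_{s'}$ and a positive multiple of $a$. Hence $A_{s'}<^lA_s$.

Suppose that sets $W_\alpha=U_\alpha+P$, with $U_\alpha$ weakly open, cover $A_s$ and admit no finite subcover. Then some net $(z_\beta)$ in $A_s$ is eventually outside each $W_\alpha$ and converges weak$^*$ to some $z\in Y^{**}$. Take $y$ as in \eqref{dom}, and $\alpha$ with $y\in W_\alpha$. Since $W_\alpha$ is weakly open, there is a continuous linear map $J:Y\to\R^k$ with $\{w:|J(w-y)|<1\}\subseteq W_\alpha$. By \eqref{dom} and separation in $\R^k$, the limit of $J(z_\beta-y)$ lies in the closure of $J(P)$. So for some $p\in P$ we eventually have $|J(z_\beta-p-y)|<1$. Then $z_\beta\in W_\alpha+P=W_\alpha$, a contradiction.

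The last assertion follows from Krein's theorem on closed convex hulls of weakly compact sets.
\end{proof}

\begin{definition}
A \emph{descent system} consists of a nonempty compact metric space $T$ and bounded families $(u_n^t)_{t\in T,n\ge0}$ in $Y$ and $(a_t)_{t\in T}$ in $\inP$, such that \eqref{D} holds for each $t$. A direction $q\in\inP$ is \emph{regular with value $m$} if there is a continuous function $\ell:T\to\R$ with minimum $m$ such that
\begin{itemize}
\item[(a)] $\psi^q(u_n^t)\ge\ell(t)$ for all $t$ and $n$;
\item[(b)] $\liminf_n\psi^q(u_n^t)=m$ whenever $\ell(t)=m$.
\end{itemize}
\end{definition}

\begin{proposition}\label{assemble}
Every descent system gives an obstruction $F$ that is $q$-srgi, with $M_F^q=m$, whenever $q$ is regular with value $m$. If each sequence $(u_n^t)_n$ converges weakly, the values of $F$ are weakly compact.
\end{proposition}
\begin{proof}
Identify the zero-dimensional compact metric space $\Delta\times(\{0\}\cup\{1/k:k\in\N\})$ with a closed set $Z\subseteq[0,1]$. Let $\pi:\Delta\to T$ be a continuous surjection, and let $A_s^t$ be the sets of Lemma \ref{descent} for $(u_n^t)_n$ and $a_t$. On $Z$, define
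\[
F(\sigma,1/k)=A_{1/k}^{\pi(\sigma)},\qquad F(\sigma,0)=A_1^{\pi(\sigma)}.
\]
Fix $b\in F(Z)+\inP$, and put $F(x)=\{b\}$ for $x\notin Z$. For every $x$ there is $x'$ with $F(x')<^lF(x)$. By Lemmas \ref{descent} and \ref{basic}(ii), $F$ is an obstruction, and the assertion on weak compactness holds.

Let $q$ be regular with value $m$. By (a), $A_s^t\subseteq\ell(t)q+P$. So $\Psi_F^q(\sigma,\cdot)\ge\ell(\pi(\sigma))\ge m$ on $Z$, and $\psi^q(b)>m$. By (b) and the Lipschitz continuity of $\psi^q$, we have $\Psi_F^q(\sigma,\cdot)=m$ whenever $\ell(\pi(\sigma))=m$. Thus $M_F^q=m$.

If $\Psi_F^q(x)>m$, then either $x\notin Z$, or $x=(\sigma,s)$ with $\ell(\pi(\sigma))>m$. Since $Z$ is closed and $\ell\circ\pi$ is continuous, in both cases the infimum of $\Psi_F^q$ over some neighborhood of $x$ exceeds $m$.
\end{proof}

The following example shows the mechanism in a classical ordered space.

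\begin{example}\label{C01}
Let $Y=C[0,1]$ with the cone of nonnegative functions, so that $\psi^q(y)=\min(y/q)$. For $t\in T=[0,1]$, choose distinct points $\omega_n\to t$ and continuous functions $0\le b_n^t\le1$ with disjoint supports and $b_n^t(\omega_n)=1$. Put
\[
a_t=1,\qquad u_0^t=1+|\cdot-t|,\qquad u_n^t=u_0^t+1-b_n^t\quad(n\ge1).
\]
Then $u_n^t\to u_0^t+a_t$ weakly, so this is a descent system. Given $q\in\inP$, the function $\ell(t)=\psi^q(u_0^t)$ is continuous and satisfies (a). Its minimum $m=1/\max q$ is attained exactly at the maximum points of $q$. At such a point,
\[
\psi^q(u_n^t)\le\frac{1+|\omega_n-t|}{q(\omega_n)}\longrightarrow m.
\]
Hence there is an obstruction with weakly compact values and $M_F>0$ that is $q$-srgi for \emph{every} $q\in\inP$.
\end{example}

To transfer this example to other spaces, we pull the order back through an operator. Let $\mu$ be a Borel probability measure on a compact metrizable space $T$. Call $t$ a \emph{peak point} of a nonnegative $g\in L^\infty(\mu)$ if $U\cap\{g>\|g\|_\infty-\varepsilon\}$ has positive measure for every open neighborhood $U$ of $t$ and every $\varepsilon>0$. Peak points exist by compactness.

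\begin{proposition}\label{cone}
Let $T$ be an infinite compact metrizable space, let $\mu$ have full support, and let $R:Y\to L^\infty(\mu)$ be a bounded linear operator. Assume the following.
\begin{itemize}
\item[(i)] $Re=1$ for some $e\in Y$, and $R(Y)$ contains the indicator functions of a sequence of clopen sets that separates the points of $T$.
\item[(ii)] $(z_n^t)_{t\in T,n\in\N}$ is a bounded family in $Y$, and the numbers $c_t\in(0,1]$ satisfy $\sum_n(Rz_n^t)^+\le c_t$.
\end{itemize}
Then there are an ordering cone $P\subseteq\{y:Ry\ge0\}$ with a bounded base and with $e\in\inP$, and an obstruction $F$, such that $F$ is $q$-srgi and $M_F^q>0$ for each $q\in\inP$ with the following property.
\begin{itemize}
\item[$(H)$] For every peak point $t$ of $Rq$, every open neighborhood $U$ of $t$ and every $\varepsilon>0$, the set $U\cap\{Rq>\|Rq\|_\infty-\varepsilon\}\cap\{Rz_n^t=c_t\}$ has positive measure for infinitely many $n$.
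\end{itemize}
If each sequence $(z_n^t)_n$ is weakly null, the values of $F$ are weakly compact.
\end{proposition}
\begin{proof}
\emph{Step 1: the cone.} Let $\chi_j=Rb_j$ be the indicator functions in (i). Choose $\alpha_j>0$ with $\sum_j\alpha_j(1+\|b_j\|)<\infty$. Then
\[
d(\omega,t)=\sum_j\alpha_j|\chi_j(\omega)-\chi_j(t)|
\]
is a continuous metric on the compact space $T$, so it induces the topology. Put $v_t=\sum_j\alpha_jb_j^t$, where $b_j^t=b_j$ if $\chi_j(t)=0$ and $b_j^t=e-b_j$ otherwise. The family $(v_t)$ is bounded and $Rv_t=d(\cdot,t)$.

Let $\phi_0(y)=\int Ry\,d\mu$. The function $t\mapsto\phi_0(v_t)$ is continuous and positive. After multiplying all $\alpha_j$ by a constant, we have $\phi_0(v_t)\ge4$ for all $t$. Define
\[
a_t=\tfrac12c_te,\qquad u_0^t=e+v_t,\qquad u_n^t=(1+c_t)e+2v_t-z_n^t\quad(n\ge1).
\]
Take $L>\|e\|$ with $L\ge\|u_n^t\|$ for all $t$ and $n$, and set
\[
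P=\{y\in Y:\ Ry\ge0,\ \|y\|\le L\phi_0(y)\}.
\]
This is an ordering cone with a bounded base, and $e\in\inP$.

\emph{Step 2: condition \eqref{D}.} Fix $t$, and put $w_n=u_n^t-u_0^t-a_t=v_t+\frac12c_te-z_n^t$ for $n\geq1$. For $n\ne n'$, (ii) gives $R(w_n+w_{n'})\ge2d(\cdot,t)$. Therefore
\[
\|w_n+w_{n'}\|\le6L\le L\phi_0(w_n+w_{n'}),
\]
and $w_n+w_{n'}\in P$. So each $\phi\in P^*$ is negative on at most one $w_n$. This proves \eqref{D}. Let $F$ be the obstruction of Proposition \ref{assemble}. If each $(z_n^t)_n$ is weakly null, its values are weakly compact.

\emph{Step 3: regular directions.} Let $q\in\inP$ satisfy $(H)$. Put $g=Rq$ and $m=1/\|g\|_\infty$. Since $q-\delta e\in P$ for some $\delta>0$, we have $g\ge\delta$. Hence
\[
\ell(t)=\min\Big\{2m,\ \essinf\frac{1+d(\cdot,t)}{g}\Big\}
\]
is continuous. Clearly $\ell\ge m$, with equality at peak points of $g$. If $t$ is not a peak point, then $g\le\beta$ a.e.\ on a ball of some radius $\rho>0$ about $t$, where $0<\beta<\|g\|_\infty$. In that case $\ell(t)\ge\min\{2m,1/\beta,(1+\rho)m\}>m$. Thus $\ell$ has minimum $m$, attained exactly at the peak points.

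Let $u=u_n^t$ with $n\ge0$, and let $\tau=\ell(t)$. Then $Ru\ge1+d(\cdot,t)\ge\tau g$. Moreover $\phi_0(u)\ge5$ and $\tau\phi_0(q)\le2$. Consequently,
\[
\|u-\tau q\|\le L+\tau L\phi_0(q)\le3L\le L\phi_0(u-\tau q).
\]
So $u-\tau q\in P$, which is (a).

Finally, let $t$ be a peak point and let $0<\varepsilon<\|g\|_\infty$. Apply $(H)$ to the open ball of radius $\varepsilon$ about $t$. For infinitely many $n$, there is a set of positive measure on which $Ru_n^t\le1+2\varepsilon$ and $g>\|g\|_\infty-\varepsilon$. Since $Ru_n^t\ge\psi^q(u_n^t)g$, for these $n$ we obtain
\[
\psi^q(u_n^t)\le\frac{1+2\varepsilon}{\|g\|_\infty-\varepsilon}.
\]
This gives (b). Hence $q$ is regular with value $m>0$.
\end{proof}

\section{Sharpness of the Existence Results}
The first main result shows that Theorem \ref{asplund} fails in every space that it does not cover.

\begin{theorem}\label{nonasplund}
Let $Y$ be a Banach space that is not Asplund. There are an ordering cone $P$ with a bounded base and an obstruction $F$ with $M_F>0$ that is $q$-srgi for every $q\in\inP$. If $Y$ contains no copy of $\ell^1$, the values of $F$ can be chosen weakly compact.
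\end{theorem}
\begin{proof}
Take $R$ and $(x_r)$ from Theorem \ref{stegall}, and put $T=\Delta$ and $e=x_\emptyset$. Condition (i) of Proposition \ref{cone} holds. For $t\in\Delta$ and $n\in\N$, let $r_n=(t_1,\dots,t_{n-1},1-t_n)$, and put
\[
c_t=1,\qquad z_{2n-1}^t=x_{r_n0}-x_{r_n1},\qquad z_{2n}^t=-z_{2n-1}^t .
\]
The functions $(Rz_j^t)^+$ are the indicators of the cylinders $E_{2n-1}=[r_n0]$ and $E_{2n}=[r_n1]$. These cylinders partition $\Delta\setminus\{t\}$, so (ii) holds. Let $P$ and $F$ be given by Proposition \ref{cone}.

Let $q\in\inP$, and let $t,U,\varepsilon$ be as in $(H)$. For each $N$, the set $U\setminus(E_1\cup\dots\cup E_N)$ is an open neighborhood of $t$. It therefore meets $\{Rq>\|Rq\|_\infty-\varepsilon\}$ in a set of positive measure. As $\{t\}$ is a null set, this set meets some $E_j$ with $j>N$ in positive measure. Thus every $q\in\inP$ satisfies $(H)$, and the first assertion follows.

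Now suppose that $Y$ contains no copy of $\ell^1$. It suffices to choose $R$ and $(x_r)$ so that every sequence $(z_n^t)_n$ is weakly null. We use a Ramsey theorem of Argyros, Dodos and Kanellopoulos. An antichain $(s_j)$ in $\mathcal D$ is called \emph{increasing} (\emph{decreasing}) if it is lexicographically increasing (decreasing), the lengths $|s_j|$ strictly increase, and $|s_j|\le|s_k\wedge s_l|$ for $j<k<l$. Here $\wedge$ denotes the longest common initial segment. Let $\mathcal A$ be an analytic set of antichains of one of these two types. By \cite[Section 3, Lemma 8 and Theorem 10]{ADK}, there is a map $i:\mathcal D\to\mathcal D$ that preserves proper extension, incomparability and both types of antichains, and that sends either all or none of the antichains of the given type into $\mathcal A$.

Let $Y_0=\overline{\operatorname{span}}\{x_r:r\in\mathcal D\}$. Let $\mathcal A$ consist of the increasing antichains $(s_j)$ for which $(x_{s_j})$ is not weakly Cauchy. It is analytic, because the dual ball of $Y_0$ is weak$^*$ compact and metrizable. Subsequences of increasing antichains are increasing, so Rosenthal's theorem rules out the alternative ``all''. Repeat the argument for decreasing antichains and compose the two maps. We obtain $i$ such that $(x_{i(s_j)})$ is weakly Cauchy for every increasing or decreasing antichain $(s_j)$.

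The map $i$ induces a continuous map $\hat\imath:\Delta\to\Delta$ with $\hat\imath^{-1}([i(r)])=[r]$. Since $R(Y_0)\subseteq C(\Delta)$, the operator $y\mapsto(Ry)\circ\hat\imath$ is well defined on $Y_0$, and it sends $x_{i(r)}$ to $\mathbf 1_{[r]}$. It extends to a bounded operator on $Y$, because $L^\infty(\Delta)$ is injective. Replace $R$ by this extension and $x_r$ by $x_{i(r)}$.

Suppose that $f(x_{r_n0}-x_{r_n1})\not\to0$ for some $t\in\Delta$ and $f\in Y^*$. Choose indices with $n_{j+1}\ge n_j+2$ such that $t_{n_j}$ is constant and the sequences $f(x_{r_{n_j}0})$ and $f(x_{r_{n_j}1})$ converge to different limits. Let $s_j=r_{n_j}0$ for even $j$ and $s_j=r_{n_j}1$ for odd $j$. Then $(s_j)$ is an increasing or a decreasing antichain, but $f(x_{s_j})$ diverges. This contradiction completes the proof.
\end{proof}

Next we show that the set of directions in Theorem \ref{asplund} cannot merely be assumed dense, or large in measure.

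\begin{theorem}\label{sigma}
Let $Y$ be infinite dimensional and let $Q\subseteq Y$ be $\sigma$-compact. There are an ordering cone $P$ with a bounded base and an obstruction $F$ with $M_F>0$ such that the set of $q\in\inP$ for which $F$ is $q$-srgi is nonempty and contains $Q\cap\inP$.
\end{theorem}
\begin{proof}
Write $Q=\bigcup_kQ_k$ with increasing compact sets $Q_k$, and put $\delta_{k,n}=2^{-k-n}$ for $k,n\in\N$. We first construct a biorthogonal system $(x_j,f_j)$, indexed by $j\in\{0\}\cup\N^2$, such that
\begin{equation}\label{bio}
\|x_j\|\le3,\qquad (f_j)\text{ is weak}^*\text{ null},\qquad |f_{k,n}|\le\delta_{k,n}/k\ \text{ on }Q_k.
\end{equation}
Enumerate the indices, and let $(h_m)$ be a weak$^*$ null sequence of unit vectors in $Y^*$. Suppose that finitely many pairs $(x_j,f_j)$ have been chosen. Put $E=\bigcap_j\ker f_j$ and $h_m'=h_m-\sum_jh_m(x_j)f_j$. Then $h'_m$ vanishes on the chosen $x_j$, $\|h_m'-h_m\|\to0$, and $h_m'\to0$ uniformly on compact sets. Moreover, for large $m$,
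\[
\|h_m'|_E\|=\operatorname{dist}(h_m,\operatorname{span}\{f_j\})>1/3 .
\]
Indeed, otherwise some $h$ in this finite dimensional span satisfies $\limsup\|h_m-h\|\le1/3$ along a subsequence. Weak$^*$ lower semicontinuity of the norm then gives $\|h\|\le1/3$, contrary to $\|h_m\|=1$. As the next pair, take $h_m'$ and a vector $x\in E$ with $\|x\|\le3$ and $h_m'(x)=1$. If $m$ increases fast enough from step to step, \eqref{bio} holds.

Put $\gamma_{k,n}=f_{k,n}-\delta_{k,n}f_0$ and $\gamma_{k,\infty}=0$. Let $T=(\N\cup\{\infty\})^\N$, where $\N\cup\{\infty\}$ is the one-point compactification of $\N$. Equip $T$ with any Borel probability measure of full support. The formula
\[
(Ry)(\omega)=f_0(y)+\sum_{k}2^{-k}\gamma_{k,\omega_k}(y)
\]
defines a bounded operator $R:Y\to C(T)$. With $e=x_0+\sum_{k,n}\delta_{k,n}x_{k,n}$, we have
\[
Re=1,\qquad Rx_{k,n}=2^{-k}\mathbf 1_{\{\omega_k=n\}}.
\]
If $t\in T$ has an infinite coordinate, let $k(t)$ be the index of the first one, and put $z_n^t=x_{k(t),n}$ and $c_t=2^{-k(t)}$. Otherwise put $z_n^t=0$ and $c_t=1$. The hypotheses of Proposition \ref{cone} hold, and we obtain $P$ and $F$.

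Suppose that $q\in\inP$ satisfies
\begin{equation}\label{neg}
\text{there is $k$ such that }\gamma_{k,n}(q)<0\text{ for all }n\in\N.
\end{equation}
A peak point $t$ of the continuous function $Rq$ is a maximum point, so $t_k=\infty$. Hence $k(t)$ is defined. Let $t^{(n)}$ be obtained from $t$ by changing the coordinate $k(t)$ to $n$. Then $t^{(n)}\to t$. For all large $n$, the set in $(H)$ is open and contains $t^{(n)}$. So $q$ satisfies $(H)$.

For small $\varepsilon>0$, the point $q=e-\varepsilon\sum_n2^{-n}x_{1,n}$ lies in $\inP$ and satisfies \eqref{neg}. Finally, let $q\in Q\cap\inP$. Then $Rq$ is bounded below by a positive constant, so $f_0(q)=(Rq)(\infty,\infty,\dots)>0$. Choose $k$ with $q\in Q_k$ and $f_0(q)>1/k$. Then \eqref{neg} follows from \eqref{bio}.
\end{proof}

\begin{corollary}
Let $Y$ be separable and infinite dimensional, and let $\nu$ be a Borel probability measure on $Y$ with full support. There are an ordering cone $P$ with a bounded base and an obstruction $F$ with $M_F>0$ that is $q$-srgi for all $q$ in a dense subset of $\inP$ whose complement in $\inP$ is $\nu$-null. If $Y$ is reflexive, the values of $F$ are weakly compact.
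\end{corollary}
\begin{proof}
Since $\nu$ is tight, there is a $\sigma$-compact set $Q$ with $\nu(Q)=1$. It is dense because $\nu$ has full support. Apply Theorem \ref{sigma}.
\end{proof}

For a single direction and weakly compact values, the cone can be prescribed.

\begin{proposition}\label{schur}
Suppose that $Y$ fails the Schur property, and let $P$ be any normal ordering cone. There is an obstruction $F$ with weakly compact values such that $\Psi_F^q\equiv0$ for every $q\in\inP$.
\end{proposition}
\begin{proof}
Fix $e\in\inP$ and a weakly null sequence $(w_n)$ of unit vectors. By normality, after multiplying $(w_n)$ by a bounded sequence of scalars, we may assume $\psi^e(w_n)=-1$. Apply Lemma \ref{descent} with $a=u_0=e$ and $u_n=2e+2w_n$ for $n\geq1$. Put $F(s)=A_s$ for $0<s\le1$, and $F(0)=A_1$. This is an obstruction with weakly compact values. We have $A_s\subseteq P$ and $\psi^e(u_n+s2^{-n}e)=s2^{-n}$ for $n\geq 1$. So $\inf_{A_s}\psi^e=0$. As noted after \eqref{M}, this infimum is then zero in every direction.
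\end{proof}

\begin{remark}
(i) By Proposition \ref{schur}, the hypothesis $M_F\neq0$ cannot be omitted from Theorems \ref{asplund} and \ref{lsc}, even in $\ell^2$.

(ii) Fix a normal ordering cone and a direction. In \cite[Proposition 5.2]{FHS}, assumption $(A)$ can be replaced by weak compactness of the values if and only if $Y$ has the Schur property. Necessity is Proposition \ref{schur}. Sufficiency holds because weakly compact subsets of a Schur space are compact.
\end{remark}

The next example shows that the hypotheses of Theorem \ref{asplund} do not imply $(A)$ in any direction.

\begin{example}
Let $Y=\ell^2$ with a normal ordering cone, and take $e$ and $A_s$ from the last proof. Since $A_1\subseteq A_{1/2}+\inP\subseteq\inP$, no $\psi^q$ attains its infimum $0$ on $A_1$. Let $x\mapsto q_x$ map $(0,1]$ onto $\inP$, and choose $\kappa_x>0$ with $\kappa_xq_x\in2e+P$. Put $F(0)=\{e\}$ and $F(x)=\kappa_xq_x+A_1$ for $0<x\le1$. Then $\psi^{q_x}$ has no minimum on $F(x)$, so $(A)$ fails in every direction. However, $\Psi_F^q(x)\ge2\Psi_F^q(0)>0$ for all $x>0$ and all $q$. Hence Theorem \ref{asplund} applies.
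\end{example}

We can now state the characterization announced in the introduction.

\begin{theorem}\label{main}
Let $Y\neq\{0\}$ be a Banach space. Call a condition \emph{sufficient in $Y$} if, for every ordering cone in $Y$ and every $X$, each admissible map $F:X\rightrightarrows Y$ with $M_F\ne0$ that satisfies the condition has a weakly $l$-efficient solution.
\begin{itemize}
\item[(i)] The condition ``$q$-srgi and $q$-sgicc for some $q\in\inP$'' is sufficient in $Y$ if and only if $Y$ is finite dimensional.
\item[(ii)] The condition ``$q$-srgi and $q$-sgicc for all $q\in\inP$'' is sufficient in $Y$ if and only if $Y$ is Asplund.
\item[(iii)] The condition ``$\Psi_F^q$ is lower semicontinuous for all $q\in\inP$, and $q$-sgicc holds for some $q$'' is sufficient in every $Y$.
\end{itemize}
The equivalences remain true if only cones with a bounded base, $X=[0,1]$, and maps with closed convex values and bounded range are considered. If $Y$ contains no copy of $\ell^1$, then (ii) also remains true when only weakly compact values are considered.
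\end{theorem}
\begin{proof}
(i) In finite dimensions, weakly $P$-compact sets are $P$-compact, so $(A)$ holds by \cite[Remark 3.2]{FHS}. A solution then exists by Lemma \ref{basic}(iii) and \cite[Proposition 3.2]{FHS}. The converse is Theorem \ref{sigma}.

(ii) Combine Theorems \ref{asplund} and \ref{nonasplund}.

(iii) This is Theorem \ref{lsc}.

The final assertions follow from the properties of the obstructions in Theorems \ref{nonasplund} and \ref{sigma}.
\end{proof}

\section{Conclusions}
We have determined when the attainment assumption of \cite{FHS} can be replaced, for all ordering cones, by boundedness and weak cone-compactness of the values. For coercive problems with nonzero scalar optimal value, one regular-global-inf direction suffices exactly in finite dimensions, and all directions suffice exactly in Asplund spaces.

Two questions remain open. The cones in Theorems \ref{nonasplund} and \ref{sigma} are constructed for the purpose, and we have not classified the individual cones for which existence holds. Also, for weakly compact values the all-directions theorem is characterized only among spaces containing no copy of $\ell^1$. Among the other spaces both behaviors occur: the theorem holds in $\ell^1$ by the Schur property, and it fails in $C[0,1]$ by Example \ref{C01}.

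\end{document}
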